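# The price of double robustness in case–control studies with logistic working models

Claude

*Autonomous unpublished manuscript*

## Abstract

A doubly robust estimator that attains the semiparametric efficiency bound is usually regarded as optimal when one of two working models is correct. In case–control studies, however, the efficient one-step estimator of the marginal risk ratio can be far more variable than both inverse probability weighting and outcome regression. We determine how much of this inflation is unavoidable. We assume independent, identically distributed observations, moment conditions, and two logistic working models of which at least one is correct.

First, the limiting absolute error of a rescaled median of the three estimators is stochastically no larger than that of the one-step estimator, locally uniformly in the true law. It is strictly smaller whenever the one-step estimator has the largest of the three variances. Second, at laws satisfying both models, the one-step estimator is locally minimax if and only if it is efficient in one of the models alone. With continuous covariates entering linearly, this happens only when all covariate coefficients vanish. As the inflation grows, the ratio of the local minimax mean squared error to the efficiency bound tends to a universal constant, approximately 0.48. Third, under strict positivity and bounded conditional effects, we find the local minimax rate for any degree of overlap between cases and controls. It can be polynomially slower than root-$N$ even though each model alone allows root-$N$ estimation.

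**Key words**: case–control studies, doubly robust estimation, local asymptotic minimaxity, overlap, stochastic domination, test-negative design

## Introduction

Case–control (CC) studies and their variants identify marginal risk ratios without knowledge of the outcome prevalence. This requires measured confounding and "control exchangeability": given the covariates, the controls have the exposure distribution of the source population [1–4]. Liu et al. [3] estimate these risk ratios by inverse probability of treatment weighting (IPTW), with a propensity score fitted in the controls, and by the efficient doubly robust one-step estimator of Jiang et al. [4]. They report that the one-step estimator becomes unstable where cases greatly outnumber controls. In their test-negative simulation, its Monte Carlo standard error was 0.081, against 0.035 for IPTW. This raises the question of whether the instability is a defect of the estimator or the price of double robustness.

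Standard theory suggests that nothing can be done. When both working models hold, the one-step estimator attains the efficiency bound for their union [5]. But the local asymptotic minimax theorem, which extends an efficiency bound to all estimators, assumes a convex tangent set [6, Theorem 25.21]. The tangent set of a union of two models need not be convex. For marginal means in a cohort this does not matter, because the efficient estimator also attains the bound of the propensity score model alone [7]. We show that it matters under CC sampling.

Several lines of work are related. Improved doubly robust estimators reduce variance under a misspecified outcome model but keep the usual limit when both models hold [8]. Testa et al. [9] clip a doubly robust estimator between the weighting and regression estimators, to limit the damage when both models fail. This amounts to taking the median of the three, and our first estimator is a rescaled version of theirs. When there is only one possibly false restriction, exploiting it cannot lower the worst-case risk [10, 11]. Liu, Mukherjee and Robins [12] prove that some double machine learning estimators are inadmissible when nuisance functions are estimated slowly, whereas our nuisance functions are estimated at the parametric rate. Weak overlap between exposure groups is known to slow convergence [13] and to destabilize doubly robust estimators [14]. The phenomena below occur even when exposure is assigned by a fair coin.

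In this paper, we assume that at least one of two logistic working models is correct. We first show that an explicit estimator dominates the one-step estimator at every error threshold simultaneously, strictly so when the one-step estimator has the largest variance. Unlike superefficiency, this gain is not paid for at nearby laws in the union model. We then characterize when the one-step estimator is locally minimax, and show that about 48% of a severely inflated variance is unavoidable. Finally, we give the local minimax rate when the efficiency bound may be infinite. All proofs are in the Appendix.

## Methodology

### Case–control design

We observe $N$ independent copies of $O=(Y,A,C)$, where $Y$ indicates a case, $A$ is a binary exposure and $C$ contains the covariates. Throughout, $P$ and $E$ refer to the law of a sampled participant. The number of cases is thus random, as in a test-negative study; this is also a standard device for other CC designs [15]. All four values of $(Y,A)$ have positive probability given $C$. Write $\mathbb I_a=\mathbb I(A=a)$ and

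$$
\pi_a=P(A=a\mid Y=0,C),\qquad \mu_a=P(Y=1\mid A=a,C),\qquad u_a=\frac{\mu_a}{1-\mu_a}.
$$

The odds $u_a$ are the local number of cases per control. The target is

$$
\theta=\log(\psi_1/\psi_0),\qquad \psi_a=E(Y\mathbb I_a/\pi_a)=E\{(1-Y)u_a\}.
$$

Under control exchangeability and the usual causal assumptions, $\theta$ is the log marginal causal risk ratio [3, 4].

The working models are

$$
\mathcal M_1:\ \operatorname{logit}\pi_1=\alpha^\top X_1(C),\qquad
\mathcal M_2:\ \operatorname{logit}\mu_a=\beta^\top X_2(a,C).
$$

The regressors have fixed dimension. Both $X_1$ and $X_2$ contain an intercept, and $X_2$ contains $A$. Each model leaves the rest of the law unrestricted. We assume $P\in\mathcal M_1\cup\mathcal M_2$.

### Estimators

#### *Weighting, regression and one-step estimation*

Fit $\gamma=(\alpha,\beta)$ by logistic regression, using the controls for $\alpha$ and all participants for $\beta$. Define

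$$
f_{1a}=\frac{Y\mathbb I_a}{\pi_a},\qquad
f_{2a}=(1-\mu_A)u_a,\qquad
f_{3a}=\frac{Y\mathbb I_a}{\pi_a}-(1-Y)u_a\Big(\frac{\mathbb I_a}{\pi_a}-1\Big).
$$

With fitted values substituted, let $\hat\theta_j=\log\{\sum_i\hat f_{j1}(O_i)/\sum_i\hat f_{j0}(O_i)\}$. Then $\hat\theta_1$ is the IPTW estimator and $\hat\theta_3$ is the one-step estimator of [3, 4]. The regression estimator $\hat\theta_2$ equals the fitted coefficient of $A$ when $X_2$ has no exposure interactions.

Neither $f_{1a}$ nor $f_{2a}=\mu_Au_a/u_A$ becomes large merely because controls are scarce. Only $f_{3a}$ does.

Let $\phi_j$ be the influence function of $\hat\theta_j$, given in equation (3) of Appendix A. Let $\Sigma$ be the covariance matrix of $(\phi_1,\phi_2,\phi_3)$ and $\hat\Sigma$ its sandwich estimator. Put

$$
\sigma_j^2=E\phi_j^2,\qquad \sigma_*=\max(\sigma_1,\sigma_2).
$$

#### *A median estimator*

For $j=1,2$, let $t_j=E\{\phi_3(\phi_3-\phi_j)\}$ and $v_j=E(\phi_3-\phi_j)^2$. If $t_1,t_2>0$, set

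$$
m=\min\{t_1,\ t_2,\ t_1^2/v_1,\ t_2^2/v_2\},\qquad c_j=m/t_j.
$$

Otherwise set $m=c_1=c_2=0$. Hats denote these quantities computed from $\hat\Sigma$. Fix $H\in(0,\infty]$, and let $[y]_h$ denote $y$ truncated to $[-h,h]$. Define

$$
\hat\theta_{\rm med}=\hat\theta_3-\Big[\operatorname{med}\big\{0,\ \hat c_1(\hat\theta_3-\hat\theta_1),\ \hat c_2(\hat\theta_3-\hat\theta_2)\big\}\Big]_{H\hat\sigma_3/\sqrt N}.
$$

If $\hat c_1=\hat c_2=1$ and $H=\infty$, this is the median of the three estimators. A finite $H$ keeps the estimate within $H$ standard errors of the one-step estimate, as in limited translation rules [16].

#### *An exponentially weighted estimator*

The second estimator uses $\hat\theta_3$ only to weigh the other two, with exponential weights of the kind studied in [17]:

$$
\hat\theta_{\rm ew}=\frac{w_1\hat\theta_1+w_2\hat\theta_2}{w_1+w_2},\qquad
w_j=\exp\Big\{-\frac{N(\hat\theta_3-\hat\theta_j)^2}{2\hat\sigma_3^2}\Big\}.
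$$

### Regularity conditions and risk

Let $L=\|X_1(C)\|+\|X_2(0,C)\|+\|X_2(1,C)\|$, so that $L\ge1$. We use the following conditions, for some $\eta>0$.

- **(C1)** $Ee^{\eta L}<\infty$, and the two expected log-likelihoods have a maximizer $\gamma_P$ with nonsingular Hessians.
- **(C2)** Evaluated at $\gamma_P$, the functions $f_{1a}$ and $f_{2a}$ have finite moments of order $2+\eta$.
- **(C3)** The same is true of $(1-Y)u_a(1+\mathbb I_a/\pi_a)$.

All three hold for bounded regressors that are not collinear. We compare estimators uniformly over the neighborhoods

$$
\mathcal U_\delta=\{Q\in\mathcal M_1\cup\mathcal M_2:\ |\log(dQ/dP)|\le\delta L\}.
$$

These do not shrink with $N$, so the bias of the estimator based on the wrong model may be of any size relative to $N^{-1/2}$. The local worst-case risk of an estimator sequence $T=(T_N)$ is

$$
R(T)=\lim_{M\to\infty}\ \lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\ \sup_{Q\in\mathcal U_\delta}E_Q\min\big[N\{T_N-\theta(Q)\}^2,\,M\big].
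$$

The local minimax risk is $R^*=\inf_TR(T)$, with no restriction on $T$. The one-step estimator has $R(\hat\theta_3)=\sigma_3^2$.

### Domination of the one-step estimator

Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Let $P\in\mathcal M_1\cup\mathcal M_2$ satisfy (C1)–(C3). For every $H\in(0,\infty]$ and every $x>0$,*

$$
\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\ \sup_{Q\in\mathcal U_\delta}
Q\big\{\sqrt N\,|\hat\theta_{\rm med}-\theta(Q)|\ge x\sigma_3\big\}\le2\Phi(-x).\tag{1}
$$

*For the one-step estimator, the corresponding probability tends to $2\Phi(-x)$ along every sequence $Q_N\in\mathcal U_{\delta_N}$ with $\delta_N\to0$. If $\sigma_3>\sigma_*$, then (1) is strict for every $x>0$, and $R(\hat\theta_{\rm med})<\sigma_3^2$.*

This is an asymptotic form of stochastic domination [18], so the comparison does not depend on a particular loss function. In particular, the one-step Wald interval remains asymptotically valid when recentered at $\hat\theta_{\rm med}$.

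### The price of double robustness

For standard normal $\xi$, define

$$
\kappa=\sup_{d>0}\ \frac{d^2}{2}\,E\operatorname{expit}(d\xi-d^2/2).
$$

This is the largest Bayes risk for a normal mean under a symmetric two-point prior; see [19] for such priors. Numerical integration gives $\kappa\approx0.4795$.

**Theorem 2.** *Let $P\in\mathcal M_1\cap\mathcal M_2$ satisfy (C1)–(C3). Then $\sigma_*\le\sigma_3$, and the following hold.*

*(a) The one-step estimator is locally minimax, meaning $R^*=\sigma_3^2$, if and only if $\sigma_3=\sigma_*$.*

*(b) Suppose that $C$ has a Lebesgue density, $X_1=(1,C)$, and $X_2$ is $(1,A,C)$ or $(1,A,C,AC)$. Then $\sigma_3=\sigma_*$ if and only if every coefficient involving $C$ is zero in both models.*

*(c) For an absolute constant $K$,*

$$
\max(\sigma_*^2,\ \kappa\sigma_3^2)\le R^*\le R(\hat\theta_{\rm ew})\le(\sqrt\kappa\,\sigma_3+K\sigma_*)^2 .
$$

*In particular, $R^*/\sigma_3^2\to\kappa$ along any sequence of such laws with $\sigma_3/\sigma_*\to\infty$.*

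*(d) If $\sigma_3^2\ge2\sigma_*^2$ and $H=\infty$, then $R(\hat\theta_{\rm med})\le(\sigma_3^2+\sigma_*^2)/2$.*

At these laws, $\sigma_j^2$ is the efficiency bound in $\mathcal M_j$ for $j=1,2$. Part (c) therefore shows that not knowing which model is correct can cost an arbitrarily large factor relative to knowing either one. In the limit of severe inflation, $\hat\theta_{\rm ew}$ is minimax and the median estimator is within 5% of minimax.

The lower bound has an epidemiological interpretation. Suppose that cases are unusually often exposed in a region with few controls. Under $\mathcal M_1$, the exposure is unusually harmful there. Under $\mathcal M_2$, it is unusually common there. Both explanations give the same distribution of cases, so only the few controls can distinguish them.

### Rates under poor overlap between cases and controls

We now drop (C3). Define

$$
\omega_N=\inf_{\tau>0}\Big(E\{(1-Y)(u_0-\tau)_+\}+N^{-1/2}\big[E\{(1-Y)(u_0\wedge\tau)^2\}\big]^{1/2}\Big).
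$$

To hold the degree of overlap fixed, we use the smaller neighborhoods

$$
\mathcal V_\delta=\{Q\in\mathcal M_1\cup\mathcal M_2:|\log(dQ/dP)|\le\delta\}.
$$

**Theorem 3.** *Let $P\in\mathcal M_1\cap\mathcal M_2$ satisfy (C1). Suppose that $\pi_0,\pi_1\ge\epsilon$ and $\epsilon\le u_1/u_0\le1/\epsilon$ for some $\epsilon>0$. For every sufficiently small fixed $\delta>0$:*

*(a) For $j=1,2$, $\hat\theta_j-\theta(Q)=O_Q(N^{-1/2})$ uniformly over $\mathcal V_\delta\cap\mathcal M_j$.*

*(b) There is $c>0$ such that, for all large $N$,*

$$
\inf_{T_N}\ \sup_{Q\in\mathcal V_\delta}Q\{|T_N-\theta(Q)|\ge c\,\omega_N\}\ge1/4 .
$$

*(c) A truncated one-step estimator, with truncation determined by $\mathcal V_\delta$, has error $O_Q(\omega_N)$ uniformly over $\mathcal V_\delta$.*

*Uniform root-$N$ estimation over $\mathcal V_\delta$ is therefore possible if and only if $E\{(1-Y)u_0^2\}<\infty$.*

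## Examples

Suppose that half of the participants are cases and that $A$ is a fair coin independent of $(Y,C)$. Let $C$ be scalar, with $X_1=(1,C)$ and $X_2=(1,A,C)$. Then $u_0=u_1=u$ is the ratio of the case and control densities of $C$. Write $E_0$ for expectation among controls, and $\Delta$ for the case–control difference in means of $C$, in control standard deviations. When $\log u$ is linear, both models hold and

$$
\sigma_1^2=16+8\Delta^2,\qquad \sigma_2^2=\frac{8}{E_0\{u/(1+u)\}},\qquad \sigma_3^2=8+8E_0u^2 .
$$

The first and third formulas follow from equation (6) in Appendix C. The second is the inverse information for the coefficient of $A$.

### A normal risk factor

Let $C$ be $N(0,1)$ in controls and $N(\Delta,1)$ in cases, so that $E_0u^2=e^{\Delta^2}$. Table 1 evaluates these formulas and the bounds of Theorem 2. For comparison, one covariate in the test-negative simulation of [3] has a standardized difference of 2.25 between untreated cases and controls.

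*Table 1. Asymptotic variances and bounds on local worst-case risk ($H=\infty$).*

| $\Delta$ | IPTW variance | Regression variance | One-step risk | Median risk, at most | Any estimator's risk, at least |
|---|---|---|---|---|---|
| 2 | 48 | 36 | 445 | 247 | 213 |
| 2.5 | 66 | 52 | 4152 | 2110 | 1990 |

### A skewed risk factor

Let $C$ be exponential with rate $1$ in controls and rate $1-\lambda$ in cases, where $0<\lambda<1$. Then $u=(1-\lambda)e^{\lambda C}$, so the odds ratio per control standard deviation is $e^\lambda$.

For $\lambda<1/2$, both $\sigma_1^2$ and $\sigma_2^2$ are at most 24, whereas

$$
\sigma_3^2=8+8(1-\lambda)^2/(1-2\lambda).
$$

By Theorem 2, the local minimax risk diverges as $\lambda\uparrow1/2$. Beyond this point, integration gives $\omega_N\asymp(\log N/N)^{1/2}$ at $\lambda=1/2$ and $\omega_N\asymp N^{-(1-\lambda)}$ for $\lambda>1/2$. An odds ratio of 2 per standard deviation thus limits every estimator to a worst-case rate of about $N^{-0.31}$ in the union model. Each model alone still allows the rate $N^{-1/2}$.

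## Discussion

For logistic working models, these results separate the variance inflation reported in [3] into two parts. When the inflation is severe, about half of the one-step estimator's mean squared error can be removed without further assumptions, and the remainder cannot. Theorem 3 also clarifies the role of overlap between cases and controls: a second moment of the case–control odds is needed for uniform root-$N$ double robustness, although neither working model needs it.

The proof of Theorem 1 is not specific to CC sampling. It applies to any two single-model estimators and any doubly robust estimator that have the joint normal limit of Lemma 1(b), with a consistently estimated covariance matrix. If the doubly robust estimator has the strictly largest variance, it is dominated in the union model.

There are three main limitations. First, the domination requires one working model to be correct. If both are slightly wrong, the one-step estimator can be better because its bias is of second order. A finite $H$ limits the resulting loss to $H$ standard errors. We claim no improvement in a fully nonparametric model.

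Second, the lower bounds concern worst-case performance. At a fixed law satisfying the conditions of Theorem 1, the limiting error of $\hat\theta_{\rm ew}$ has second moment at most $\sigma_1^2+\sigma_2^2$ (Appendix C). The price is paid when misspecification is large enough to matter but too small to attribute to either model.

Third, the slow rates of Theorem 3 require unbounded odds. These can occur when control selection depends on covariates, as in test-negative studies, or in the limit of vanishing prevalence. Theorems 1 and 2 also apply to bounded odds.

Future work could determine $R^*$ exactly at moderate levels of inflation, where our bounds do not meet, and extend the analysis to more than two working models.

# Appendix

## A. Proof of joint asymptotic normality

For any nonnegative function $g$ of $C$, we have $E(Y\mathbb I_ag)=E\{(1-Y)u_a\pi_ag\}$. Hence, for working functions $\bar\pi_a,\bar u_a$ with integrable terms,

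$$
Ef_{3a}(\bar\pi,\bar u)-\psi_a=E\{(1-Y)(u_a-\bar u_a)(\pi_a/\bar\pi_a-1)\}.\tag{2}
$$

This is the product form of the remainder in [4]. It holds under any law, with that law's $\psi_a,\pi_a,u_a$.

Let $S$ stack the logistic scores $(1-Y)(A-\pi_1)X_1$ and $(Y-\mu_A)X_2$, and let $J=-E\,\partial_\gamma S$. Let $F_j=f_{j1}/Ef_{j1}-f_{j0}/Ef_{j0}$, with the denominators held fixed under differentiation. Evaluating at $\gamma_P$, define

$$
\phi_j=F_j+E(\partial_\gamma F_j)^\top J^{-1}S.\tag{3}
$$

For $Q$ near $P$, let $\gamma_Q$ maximize the expected log-likelihoods, and put

$$
\theta_j(Q)=\log\{E_Qf_{j1}(\gamma_Q)/E_Qf_{j0}(\gamma_Q)\}.
$$

If $Q\in\mathcal M_j$, then $\theta_j(Q)=\theta(Q)$. Under (C3), equation (2) also gives $\theta_3(Q)=\theta(Q)$.

**Lemma 1.** *Assume (C1) and (C2), and also (C3) for parts (b) and (c).*

*(a) For small $\delta$, the errors $\hat\gamma-\gamma_Q$ and $\hat\theta_j-\theta_j(Q)$, $j=1,2$, are $O_Q(N^{-1/2})$ uniformly over $\mathcal U_\delta$.*

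*(b) If $Q_N\in\mathcal U_{\delta_N}$ and $\delta_N\to0$, then under $Q_N$,*

$$
\big(\sqrt N\{\hat\theta_j-\theta_j(Q_N)\}\big)_{j=1}^3\rightsquigarrow(e_1,e_2,e_3)\sim N(0,\Sigma),
$$

*and $\hat\Sigma\to\Sigma$ in probability.*

*(c) Let $Q_t$ be a path with $Q_0=P$ and score $s$. Suppose that $\partial_t\log(dQ_t/dP)$ is continuous in $t$ and bounded by a multiple of $L$. Then $\theta_j(Q_t)$ has derivative $E(\phi_js)$ at zero.*

*Proof.* Consider a ball of radius $\varrho$ about $\gamma_P$. On it, each of $\pi_a$, $1-\mu_A$ and $u_a$ changes by a factor of at most $e^{\varrho L}$. The first two derivatives of their logarithms are bounded by $L$ and $L^2$. Thus $S$, the relevant $f_{ja}$, and their first two derivatives are bounded by a constant multiple of

$$
B=L^3e^{2\varrho L}(1+B_0),
$$

where $B_0$ is the sum of the functions in (C2) and, if assumed, (C3). By Hölder's inequality, $E(B^2e^{\delta L})<\infty$ for small $\varrho$ and $\delta$. So $B^2$ is uniformly integrable over $\mathcal U_\delta$.

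By dominated convergence, the $Q$-means of these functions and their pairwise products converge to their $P$-means as $\delta\to0$, uniformly on the ball. For small $\delta$, the expected log-likelihoods are therefore uniformly strongly concave on the ball. They have unique maximizers $\gamma_Q$, which tend to $\gamma_P$ as $\delta\to0$.

The envelope and a finite-net argument give a law of large numbers, uniform over the ball and over $\mathcal U_\delta$, for $S$, the $f_{ja}$, their products and their first derivatives. By Chebyshev's inequality, the mean score at $\gamma_Q$ is $O_Q(N^{-1/2})$. Concavity then gives the same order for $\hat\gamma-\gamma_Q$, and a Taylor expansion proves (a).

Along $Q_N$, the same expansion writes $\sqrt N\{\hat\theta_j-\theta_j(Q_N)\}$ as a normalized sum of the functions (3), computed at $Q_N$, plus $o_{Q_N}(1)$. Uniform integrability gives the Lindeberg condition, and the uniform law of large numbers gives consistency of $\hat\Sigma$. This proves (b).

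For (c), the envelope permits differentiation under the integral. The implicit function theorem gives $\partial_t\gamma_{Q_t}|_{t=0}=J^{-1}E(Ss)$, and the chain rule gives (c). ∎

The path $dQ_t\propto e^{tYA}dP$ preserves each model and increases $\theta$ by $t$. Hence $E(\phi_3YA)=1$, and in particular $\sigma_3>0$.

The laws used in the lower bounds below are all compatible with the causal assumptions, provided control selection may depend on $C$. Given sample densities $p_{ya}(c)$, let $D=p_{00}+p_{01}+p_{10}/\pi_0+p_{11}/\pi_1$. Take a population with covariate density proportional to $D$, exposure probabilities $\pi_a$, risks $p_{1a}/(\pi_aD)$ and control selection probability $(p_{00}+p_{01})/D$. Its sampled participants have the given law.

## B. Proof of domination of the one-step estimator

The main step is an inequality for Gaussian vectors.

**Lemma 2.** *Let $(\xi,U_1,U_2)$ be centered and jointly normal, possibly degenerate, with*

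$$
\operatorname{Var}\xi=1,\qquad \operatorname{Cov}(\xi,U_j)=\rho>0,\qquad \operatorname{Var}U_j\le\rho\quad(j=1,2).
$$

*For $b\in[-\infty,\infty]$, put $Z_b=\xi-[\operatorname{med}(0,U_1,U_2+b)]_H$.*

*(a) For every $x>0$, $\ \sup_b\Pr(|Z_b|\ge x)<2\Phi(-x)$.*

*(b) If $H=\infty$ and $\operatorname{Cov}(U_1,U_2)\ge0$, then $EZ_b^2\le1-\rho/2$ for all $b$.*

*Proof of (a).* The Cauchy–Schwarz inequality gives $\rho\le1$. By symmetry, $-Z_b$ has the law of $Z_{-b}$.

If $\rho=1$, then $U_1=U_2=\xi$ and $Z_b$ lies between $0$ and $\xi$. For $b\ge0$, the event $Z_b\ge x$ requires $\xi\ge x+H$. Thus $\Pr(|Z_b|\ge x)\le\Phi(-x)+\Phi(-x-H)$ for all $b$, as required.

Now let $\rho<1$. Put

$$
v=\frac{\rho}{1-\rho},\qquad W_j=\frac{U_j-\rho\xi}{1-\rho},\qquad a=\frac{b}{1-\rho}.
$$

Then $(W_1,W_2)$ is independent of $\xi$, and $\operatorname{Var}W_j\le v$. When $H=\infty$,

$$
Z_b=\operatorname{med}\{\xi,\ (1-\rho)(\xi-W_1),\ (1-\rho)(\xi-W_2-a)\}.
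$$

A median of three numbers is at least $x$ exactly when at least two of them are. Each entry increases with $\xi$, so $Z_b\ge x$ exactly when $\xi\ge x+G_a$, where

$$
G_a=\operatorname{med}(0,\ xv+W_1,\ xv+W_2+a).
$$

For finite $H$, the variable $Z_b$ is the median of its untruncated version, $\xi-H$ and $\xi+H$. Hence, for every $H$,

$$
\{Z_b\ge x\}=\{\xi\ge x+[G_a]_H\}.
$$

Let $\varphi$ be the standard normal density. Conditioning on $(W_1,W_2)$ gives

$$
\Phi(-x)-\Pr(Z_b\ge x)=\int_0^H\{\varphi(x+t)\Pr(G_a>t)-\varphi(x-t)\Pr(G_a<-t)\}\,dt .
$$

Define $\Psi_a(y)=\Pr(W_1>y,\ W_2+a>y)$. For $t>0$, we have $\Pr(G_a>t)=\Psi_a(t-xv)$ and, by symmetry, $\Pr(G_a<-t)=\Psi_{-a}(t+xv)$. Add the identities for $b$ and $-b$, and use $\varphi(x-t)=e^{2xt}\varphi(x+t)$. This gives

$$
2\Phi(-x)-\Pr(|Z_b|\ge x)=\sum_{\pm}\int_0^H\varphi(x+t)\big\{\Psi_{\pm a}(t-xv)-e^{2xt}\Psi_{\pm a}(t+xv)\big\}\,dt.\tag{4}
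$$

We show that both integrands are nonnegative. For $\lambda\ge0$, tilting the normal law by $e^{\lambda W_1}$ shifts $W_j$ by $\lambda\operatorname{Cov}(W_1,W_j)$, which is at most $\lambda v$. Therefore, for all $a$ and $y$,

$$
\Psi_a(y-\lambda v)\ \ge\ E\big\{e^{\lambda W_1-\lambda^2\operatorname{Var}(W_1)/2}\,\mathbb I(W_1>y,\ W_2+a>y)\big\}\ \ge\ e^{\lambda y-\lambda^2v/2}\,\Psi_a(y).
$$

Taking $\lambda=2x$ and $y=t+xv$ gives $\Psi_a(t-xv)\ge e^{2xt}\Psi_a(t+xv)$.

For strictness, let $p_0=\Pr(\max_j|W_j|<xv/2)$, which is positive. On this event, $\min(W_1,W_2+|a|)$ lies in $(-xv/2,xv/2)$. So for $0<t<xv/2$,

$$
\Psi_{|a|}(t-xv)-e^{2xt}\Psi_{|a|}(t+xv)\ge p_0-(e^{2xt}-1).
$$

The right side is positive for small $t$ and does not depend on $b$. Thus (4) is bounded away from zero uniformly in $b$.

*Proof of (b).* Let $g=\operatorname{med}(0,U_1,U_2+b)$ and $p=\Pr(g\ne0)$. Given $(U_1-\rho\xi,U_2-\rho\xi)$, the variable $g$ is a Lipschitz function of $\xi$, with derivative $\rho\,\mathbb I(g\ne0)$ almost everywhere. Gaussian integration by parts gives $E(\xi g)=\rho p$.

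Next write $U_2=\nu U_1+V$, with $V$ independent of $U_1$ and $\nu\ge0$. Given $V$, the derivative of $g$ in $U_1$ is almost everywhere $1$ or $\nu$ on $\{g\ne0\}$, and zero elsewhere. Since $g$ lies between $0$ and $U_1$,

$$
Eg^2\le E(U_1g)\le\max\{\operatorname{Var}U_1,\operatorname{Cov}(U_1,U_2)\}\,p\le\rho p .
$$

Hence $EZ_b^2=1-2E(\xi g)+Eg^2\le1-\rho p$.

Finally, conditionally on $|U_1|=y>0$, the probability that $g\ne0$ is

$$
\tfrac12\{\Pr(V>-b-\nu y)+\Pr(V<-b+\nu y)\}\ge\tfrac12 .
$$

When $\nu=0$, this uses that $V=U_2$ is nondegenerate. Thus $p\ge1/2$. ∎

*Proof of Theorem 1.* The statement about $\hat\theta_3$ follows from Lemma 1(b).

The left side of (1) is the limit of the displayed probabilities along some subsequence of sample sizes and some $Q_N\in\mathcal U_{\delta_N}$ with $\delta_N\to0$. Pass to a further subsequence on which all $Q_N$ lie in the same model. The argument is symmetric in the models, so take this to be $\mathcal M_1$. We may also assume that $\sqrt N\{\theta_2(Q_N)-\theta(Q_N)\}\to b\in[-\infty,\infty]$. By Lemma 1,

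$$
\big(\sqrt N\{\hat\theta_j-\theta(Q_N)\}\big)_{j=1}^3\rightsquigarrow(e_1,\ e_2+b,\ e_3).\tag{5}
$$

The quantity $m$ is continuous in $\Sigma$. By construction, $0\le c_j\le1$, $c_jt_j=m$ and $c_j^2v_j\le m$.

Suppose $m=0$. The correction to $\hat\theta_3$ is at most $\hat c_1|\hat\theta_3-\hat\theta_1|$ in absolute value. If $v_1=0$, this is $o_{Q_N}(N^{-1/2})$ because $\hat c_1\le1$. If $v_1>0$, it has the same order because $\hat c_1^2\le\hat m/\hat v_1\to0$. So (1) holds with equality.

Suppose $m>0$. Take

$$
\xi=e_3/\sigma_3,\qquad U_j=c_j(e_3-e_j)/\sigma_3,\qquad \rho=m/\sigma_3^2 .
$$

These satisfy the hypotheses of Lemma 2. By (5) and continuous mapping, $\sqrt N\{\hat\theta_{\rm med}-\theta(Q_N)\}/\sigma_3$ converges in law to $Z_{-c_2b/\sigma_3}$. The portmanteau theorem and Lemma 2(a) give (1) with strict inequality.

Integrating Lemma 2(a) against $2x\,dx$ shows that $\sup_bEZ_b^2<1$. The same subsequence argument, applied to truncated squared error, then gives $R(\hat\theta_{\rm med})<\sigma_3^2$.

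Finally, if $\sigma_3>\sigma_*$, then $t_j\ge\sigma_3(\sigma_3-\sigma_j)>0$ for $j=1,2$, and so $m>0$. ∎

## C. Proof of the local minimax bounds

### C.1 Influence functions when both models hold

Define

$$
r=\frac{A}{\psi_1\pi_1}-\frac{1-A}{\psi_0\pi_0},\qquad
k_1=\frac{u_1}{\psi_1\pi_1}+\frac{u_0}{\psi_0\pi_0},\qquad
k_2=r+(A-\pi_1)k_1 .
$$

With $\psi_0,\psi_1$ held fixed, the following identities hold for every $\gamma$:

$$
F_1=Yr,\qquad F_3=F_1-(1-Y)(A-\pi_1)k_1=F_2+(Y-\mu_A)k_2 .
$$

For the last one, note that $f_{3a}$ is affine in $Y$ and equals $f_{2a}$ when $Y$ is replaced by $\mu_A$.

By (2), $E\,\partial_\gamma F_3=0$ at $\gamma_P$. Differentiating the identities and taking expectations therefore gives

$$
E\,\partial_\alpha F_1=-E\{(1-Y)\pi_0\pi_1k_1X_1\},\qquad
E\,\partial_\beta F_2=E\{\mu_A(1-\mu_A)k_2X_2\}.
$$

Let $\Pi_1$ and $\Pi_2$ be the least squares projections on $X_1$ and $X_2$, with weights $(1-Y)\pi_0\pi_1$ and $\mu_A(1-\mu_A)$ respectively. Equation (3) becomes

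$$
\phi_1=F_1-(1-Y)(A-\pi_1)\Pi_1k_1,\qquad
\phi_2=F_2+(Y-\mu_A)\Pi_2k_2,\qquad
\phi_3=F_3.\tag{6}
$$

The function $F_1$ vanishes on controls, and $F_2$ depends only on $(A,C)$. It follows that $\phi_3-\phi_j$ is orthogonal to $\phi_j$ for $j=1,2$. Consequently,

$$
t_j=v_j=\sigma_3^2-\sigma_j^2\ge0,\qquad m=\sigma_3^2-\sigma_*^2.\tag{7}
$$

Moreover, $\sigma_3=\sigma_j$ if and only if $k_j$ is almost surely linear in $X_j$.

### C.2 Lower bounds in Theorem 2(c)

We use the local asymptotic minimax theorem [6, Theorem 25.21]. For a linear tangent set and a pathwise differentiable parameter, it bounds the local worst-case risk of any estimator below by that of a centered normal variable. The variance of that variable is the variance of the efficient influence function. The theorem covers truncated squared error.

In $\mathcal M_1$, consider paths that move $\alpha$ linearly and multiply the density by $e^{tYh(A,C)}$, with $h$ bounded, followed by normalization. In $\mathcal M_2$, move $\beta$ linearly and multiply by $e^{th(A,C)}$. These paths lie in $\mathcal U_\delta$ for small $t$. In each model their scores form a linear space, whose closure contains $\phi_j$ by (6). By Lemma 1(c), $\phi_j$ is the efficient influence function in $\mathcal M_j$. Hence $R^*\ge\sigma_*^2$.

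For the second bound we compare one law from each model. Let $h=Yh_1(A,C)+(1-Y)h_0(A,C)$ be bounded with mean zero. With $t=N^{-1/2}$, define

$$
dQ_1\propto e^{tY(h_0-h_1)}dP,\qquad dQ_2\propto e^{th_0}dP .
$$

The first tilt preserves the law of the controls, so $Q_1\in\mathcal M_1$. The second preserves the law of $Y$ given $(A,C)$, so $Q_2\in\mathcal M_2$. Both lie in $\mathcal U_\delta$ for large $N$, and $dQ_2/dQ_1\propto e^{th}$.

Put $d^2=Eh^2$. Under $Q_1$, the log-likelihood ratio $\Lambda_N$ of the two samples converges in law to $d\xi-d^2/2$. Since $\theta=\theta_3$ on both models, Lemma 1(c) gives

$$
g_N:=\sqrt N\{\theta(Q_2)-\theta(Q_1)\}\to E(\phi_3h).
$$

Moving an estimate into the interval between $\theta(Q_1)$ and $\theta(Q_2)$ increases neither loss. Truncation at $M>g_N^2$ is then immaterial. Let $q_1,q_2$ be the densities of the two samples. The average of the two risks is at least

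$$
\frac12\int\min_y\{y^2q_1+(y-g_N)^2q_2\}
=\frac{g_N^2}{2}\int\frac{q_1q_2}{q_1+q_2}
=\frac{g_N^2}{2}\,E_{Q_1}\operatorname{expit}\Lambda_N .
$$

Therefore

$$
R^*\ge\tfrac12\{E(\phi_3h)\}^2\,E\operatorname{expit}(d\xi-d^2/2).
$$

For any $d_0>0$, let $h$ approach $d_0\phi_3/\sigma_3$ in $L^2(P)$. Taking the supremum over $d_0$ gives $R^*\ge\kappa\sigma_3^2$.

### C.3 Upper bound in Theorem 2(c)

Measure errors in units of $\sigma_3$, so that $\sigma_3=1$ and $\sigma_*\le1$. Define

$$
p(d,y)=\operatorname{expit}(dy-d^2/2),\qquad \Gamma(d,y)=d\,p(d,y),
$$

and extend $\Gamma$ continuously by zero at $d=\pm\infty$. Along a subsequence satisfying (5), the scaled error of $\hat\theta_{\rm ew}$ converges in law to

$$
e_1+\Gamma(b+e_2-e_1,\ e_3-e_1).\tag{8}
$$

If $b$ is infinite, this equals $e_1$. Let $b$ be finite.

We first bound $E\,\Gamma(b,\xi)^2$. If $q_1,q_2$ are the $N(0,1)$ and $N(b,1)$ densities, then $p(b,\cdot)=q_2/(q_1+q_2)$. Reflection about $b/2$ interchanges $q_1$ and $q_2$, which shows that $E\,p(b,\xi)^2=E[p(b,\xi)\{1-p(b,\xi)\}]$. Hence

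$$
E\,\Gamma(b,\xi)^2=\tfrac12b^2\,E\,p(b,\xi)\le\kappa .
$$

Next,

$$
\partial_y\Gamma=d^2p(1-p),\qquad \partial_d\Gamma=p+d(y-d)p(1-p).
$$

Both are at most $3+5y^2$ in absolute value. For $|d|\le4|y|$, this follows from $p(1-p)\le1/4$. For $|d|>4|y|$, it follows from $p\le e^{-d^2/4}$.

Integrate these derivatives along the segment from $(b,e_3)$ to $(b+e_2-e_1,e_3-e_1)$. The second coordinate along the segment is centered normal, with variance at most one because $E(e_1e_3)=\sigma_1^2$. The Minkowski and Cauchy–Schwarz inequalities bound the $L^2$ norm of (8) by

$$
\sqrt\kappa+\sigma_1+\|3+5\xi^2\|_4\,\big(\|e_2-e_1\|_4+\|e_1\|_4\big)\le\sqrt\kappa+K\sigma_* .
$$

The bound does not depend on $b$ or on which model is correct. The subsequence argument of Appendix B completes the proof of (c).

The limit (8) also holds at a fixed law covered by Theorem 1, where $b$ is zero or infinite. If $b=0$, the limit lies between $e_1$ and $e_2$. This gives the bound $\sigma_1^2+\sigma_2^2$ stated in the Discussion.

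### C.4 Parts (a), (b) and (d) of Theorem 2

For (a), if $\sigma_3=\sigma_*$, then part (c) gives $R^*\ge\sigma_3^2=R(\hat\theta_3)$. Otherwise, Theorem 1 gives $R^*<\sigma_3^2$.

For (b), let $o=\pi_1/\pi_0$. Then

$$
k_1=\frac{u_1+u_1/o}{\psi_1}+\frac{u_0+u_0o}{\psi_0},\qquad
k_2(1,C)=\frac{1+1/o+u_1/o}{\psi_1}+\frac{u_0}{\psi_0}.
$$

Each is a positive combination of exponentials of affine functions of $C$. Such a function is analytic, so if it is affine on a set of positive Lebesgue measure, it is affine everywhere. Its Hessian is a sum of positive semidefinite matrices, and vanishes only if every exponential is constant. In either formula, this forces $o$, $u_0$ and $u_1$ to be constant.

Conversely, if these three functions are constant, then $k_1$ is constant and $\sigma_3=\sigma_1$. The criterion following (7) proves (b).

For (d), the condition $\sigma_j\le\sigma_3/\sqrt2$ implies that $\phi_3-\phi_j$ makes an angle of at most $45^\circ$ with $\phi_3$ in $L^2(P)$. The two differences therefore have nonnegative covariance. Lemma 2(b) and (7) give

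$$
R(\hat\theta_{\rm med})\le\sigma_3^2-m/2=(\sigma_3^2+\sigma_*^2)/2.\qquad∎
$$

## D. Proof of the minimax rate under poor overlap

Here $c$ and $K$ denote positive constants that do not depend on $N$ or $Q$.

**Part (a).** Both $f_{1a}$ and $f_{2a}$ are at most $1/\epsilon$, so (C2) holds. Since $\mathcal V_\delta\subseteq\mathcal U_\delta$, Lemma 1(a) applies.

**Properties of $\omega_N$.** We have $\omega_N\to0$, because $E\{(1-Y)u_0\}=\psi_0<\infty$. The sequence $\sqrt N\omega_N$ is nondecreasing and at least $\psi_0$. If $E\{(1-Y)u_0^2\}<\infty$, letting $\tau\to\infty$ shows that this sequence is bounded.

Conversely, suppose it is bounded, and take $\tau_N$ attaining $\omega_N$ within a factor of two. Then $(1-Y)(u_0\wedge\tau_N)$ is bounded in $L^2$ and converges in $L^1$ to $(1-Y)u_0$. Fatou's lemma gives $E\{(1-Y)u_0^2\}<\infty$. The last sentence of the theorem therefore follows from (b) and (c).

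**Part (b).** For large $N$, continuity allows us to choose $\tau$ so that $\zeta=(u_0\wedge\tau)/\tau$ satisfies $E\{(1-Y)\zeta^2\}=1/N$. Since $u_0\zeta=(u_0-\tau)_++(u_0\wedge\tau)^2/\tau$, this choice gives

$$
E\{(1-Y)u_0\zeta\}=E\{(1-Y)(u_0-\tau)_+\}+N^{-1/2}\big[E\{(1-Y)(u_0\wedge\tau)^2\}\big]^{1/2}\ge\omega_N.\tag{9}
$$

Let $h=c_0(A-\pi_1)\zeta$, where $0<c_0\le1/2$. Define

$$
dQ_1=\frac{1+Yh}{1+E(Yh)}\,dP,\qquad dQ_2=\frac{1+h}{1+E(Yh)}\,dP .
$$

Both are probability laws, because $E\{(1-Y)h\}=0$. As in Appendix C.2, $Q_j\in\mathcal M_j$. Both lie in $\mathcal V_\delta$ if $c_0$ is small enough. They agree on the cases, and

$$
\chi^2(Q_2\,\|\,Q_1)=\frac{E\{(1-Y)h^2\}}{1+E(Yh)}\le\frac1{8N}.
$$

The total variation distance between the two samples is therefore at most $\frac12(e^{1/8}-1)^{1/2}<\frac12$.

Under $Q_1$, the control exposure probabilities are $\pi_1$ and $\pi_0$. Under $Q_2$, they are $\pi_1(1+c_0\pi_0\zeta)$ and $\pi_0(1-c_0\pi_1\zeta)$. Hence $\psi_0(Q_2)\ge\psi_0(Q_1)$, and

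$$
\psi_1(Q_1)-\psi_1(Q_2)=E_{Q_1}\Big(\frac{YA}{\pi_1}\,\frac{c_0\pi_0\zeta}{1+c_0\pi_0\zeta}\Big)\ge c\,E\{(1-Y)u_1\zeta\}\ge c\,\epsilon\,\omega_N
$$

by (9). As $\psi_1(Q_1)\le1/\epsilon$, it follows that $\theta(Q_1)-\theta(Q_2)\ge c\,\epsilon^2\omega_N$. By the total variation bound, any estimator misses by at least half of this difference with probability at least $1/4$ under one of the two laws.

**Part (c).** Take $\delta\le\frac12\log2$. Every $Q\in\mathcal V_\delta$ then has $\pi_{a,Q}\ge\epsilon/2$ and $u_{a,Q}\le2u_0/\epsilon$. Choose $\tau$ attaining $\omega_N$ within a factor of two.

Fit the working models on half of the sample. Let $\bar\pi_a$ be the fitted probability truncated to $[\epsilon/2,1-\epsilon/2]$, and let

$$
\bar u_a=\min\{\hat u_a,\ (2/\epsilon)(u_0\wedge\tau)\}.
$$

Estimate $\psi_a(Q)$ by averaging $f_{3a}(\bar\pi,\bar u)$ over the other half. Given the first half, the variance is at most

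$$
\frac KN\big[1+E\{(1-Y)(u_0\wedge\tau)^2\}\big]=O(\omega_N^2).
$$

The conditional bias is given by (2) under $Q$. To bound it, note that

$$
E\{(1-Y)u_0Le^{\eta L/2}\}=E\{Y\mathbb I_0Le^{\eta L/2}/\pi_0\}<\infty .
$$

If $Q\in\mathcal M_1$, then $|u_{a,Q}-\bar u_a|\le2u_0/\epsilon$ and $|\pi_{a,Q}/\bar\pi_a-1|\le KL\|\hat\alpha-\alpha_Q\|$. By Lemma 1(a), the bias is $O_Q(N^{-1/2})$.

If $Q\in\mathcal M_2$, then $|\pi_{a,Q}/\bar\pi_a-1|\le2/\epsilon$. With $s=\|\hat\beta-\beta_Q\|$,

$$
|u_{a,Q}-\bar u_a|\le\frac2\epsilon\big\{u_0\,sLe^{sL}+(u_0-\tau)_+\big\}.
$$

By Lemma 1(a), $s=O_Q(N^{-1/2})$, so the bias is $O_Q(N^{-1/2})+O(\omega_N)$.

All these bounds are uniform over $\mathcal V_\delta$, and $N^{-1/2}=O(\omega_N)$. Since $\psi_a(Q)\ge Q(Y=1,A=a)$ is bounded away from zero and $\omega_N\to0$, the log ratio of the two averages has error $O_Q(\omega_N)$ uniformly over $\mathcal V_\delta$. ∎
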